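\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}
\usepackage[nameinlink,capitalise]{cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\SUBEXP}{\mathsf{SUBEXP}}
\newcommand{\QP}{\mathsf{QP}}

\title{Log-Squared Bounds for Auditing Core Stability\\ with Submodular Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An audit of a participatory budgeting outcome asks how far the voters' entitlements must shrink before no coalition can afford a set of projects that all its members prefer. For additive utilities, Munagala, Shen, and Wang gave a logarithmic approximation for this problem and a constant-factor hardness result. We determine its approximability for monotone submodular utilities up to a constant factor, assuming that NP has no subexponential-time algorithms.

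For $n$ voters whose utilities are integer-valued and below $Q$ on the audited outcome, we give a deterministic $O(\log n\cdot\log 2Q)$ approximation that uses only value queries. It returns a deviating coalition together with Lindahl prices that certify the guarantee. As our main contribution, we show that the product of two logarithms is necessary. Under the above assumption, the problem is hard to approximate within $\Omega(\log^2 N)$ on inputs of length $N$. This holds even when projects have unit size and each voter counts how many of her pairwise disjoint issues are addressed. Hardness within $\log^{2-\eps}N$ follows already if NP has no quasi-polynomial algorithms.

Our methods give two further results. First, the factor by which a coalition can raise its members' utilities, measured up to one project, can be approximated within $O(\log n)$ for submodular utilities without violating entitlements. Second, the sub-core of an approval election can be audited within $O(\log n/\log\log n)$. As functions of $n$, both ratios are optimal up to constant factors unless NP has subexponential-time algorithms.
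\end{abstract}

\section{Introduction}
In \emph{participatory budgeting}, $n$ voters choose from a set $C$ of $m$ candidate projects. Candidate $j$ has a size $s_j>0$, and the outcome is a \emph{committee} $W\subseteq C$ whose total size $s(W)$ is at most a budget $k$. Voter $i$ evaluates committees by a monotone utility function $U_i$ with $U_i(\varnothing)=0$. In an {\sc Approval Election}, all sizes are $1$ and $U_i(T)=|A_i\cap T|$ for an approval set $A_i$.

Public projects are often substitutes. A resident who wants a playground and a clinic gains little from a second playground. Additive utilities cannot express this, and the standard model that can is that of \emph{submodular} utilities, where the marginal value $U_i(T\cup\{j\})-U_i(T)$ does not increase as $T$ grows. Two simple classes will be important for us. A voter with a \emph{coverage utility} lists some \emph{issues}, each given by the set of candidates that address it, and her utility for $T$ is the number of issues that $T$ addresses. If these sets are pairwise disjoint, we speak of a \emph{partition utility}. Approval utilities are the partition utilities in which every issue has a single candidate.

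\paragraph{Core Stability.} The core~\cite{JR,FMS} expresses proportional representation by giving each voter an entitlement of $k/n$. Call $(S,T)$ a \emph{deviation} from $W$ if $S$ is a nonempty set of voters and $U_i(T)>U_i(W)$ for all $i\in S$. The committee $W$ is in the \emph{core} if no deviation has $s(T)\le |S|\cdot k/n$.

\begin{definition}[\cite{MSW}]\label{def:theta}
The \emph{core ratio} of $W$ is
\[
\theta_c=\frac nk\cdot\min\left\{\frac{s(T)}{|S|}:\ (S,T)\text{ is a deviation from }W\right\},
\]
with $\theta_c=\infty$ if there is no deviation. Thus $W$ is in the core exactly when $\theta_c>1$.
\end{definition}

\paragraph{Auditing.} Every election with monotone utilities has a committee whose core ratio is at least an absolute constant~\cite{JMW}. This says nothing about the committee that a city actually elects. Munagala, Shen, and Wang~\cite{MSW} therefore proposed to \emph{audit} a given committee by estimating $\theta_c$. For additive utilities they found an $O(\min(\log m,\log n))$ approximation, and they proved NP-hardness for factors below $1+1/e$. They also asked whether the utility-based approximation to the core can be audited without a bicriteria loss, and they called for a systematic account of what can be audited efficiently. We take up the following question.
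\begin{quote}
How accurately can a committee be audited in polynomial time when projects can be substitutes, and how does the answer depend on the notion of stability?
\end{quote}

\subsection{Our Results}
Write $\SUBEXP=\bigcap_{\delta>0}\mathsf{DTIME}(2^{\nu^\delta})$ and $\QP=\mathsf{DTIME}(2^{(\log\nu)^{O(1)}})$, where $\nu$ is the input length. Assuming $\NP\not\subseteq\SUBEXP$, the best ratios achievable in polynomial time are as follows. Here $N$ is the length of the election's description.

\begin{center}
\begin{tabular}{llll}
\hline
Audited quantity & Utilities & Best ratio & Theorems\\
\hline
Core ratio & partition or coverage & $\Theta(\log^2N)$ & \ref{thm:hard}, \ref{thm:alg}\\
Utility factor (up to one project) & coverage or submodular & $\Theta(\log n)$ & \ref{thm:util}, \ref{thm:utilhard}\\
Sub-core ratio & approval & $\Theta(\log n/\log\log n)$ & \ref{thm:sub}, \ref{thm:subhard}\\
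\hline
\end{tabular}
\end{center}

\paragraph{Hardness and Approximation Algorithm.} In \cref{sec:hard} we show, assuming $\NP\not\subseteq\SUBEXP$, that a committee in the core cannot be told apart in polynomial time from one with $\theta_c=O(1/\log^2N)$. Under the weaker assumption $\NP\not\subseteq\QP$, we obtain a gap of $\log^{2-\eps}N$. The instances have unit sizes and partition utilities, so the cheapest way to improve any single voter is trivial to find. Both logarithms come from the interaction between voters.

The reduction has voters at $\Theta(\log N)$ levels. A satisfying assignment yields one committee that wins voters at all levels at once. If the formula is unsatisfiable, a committee profits from only a constant number of levels, and it pays a set cover penalty on these. The difficulty is to fit so many levels into an instance of size $N$. Hashing the labels of a projection game directly would require soundness $N^{-\Omega(1)}$ with alphabets of size at most $N$. We instead take a product of games in which each left vertex holds a long label in just one coordinate. An entropy argument shows that this product has the weaker form of soundness that auditing needs.

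In \cref{sec:alg} we give the matching algorithm. It handles arbitrary sizes and all integer-valued monotone submodular utilities, and its ratio is $O(\log n\cdot\log 2Q)$, where $Q=1+\max_iU_i(W)$. It is deterministic and solves no linear program. Its lower bound on $\theta_c$ is a system of prices, so it also shows that the core ratio and the Lindahl priceability ratio of~\cite{MSW} are within this factor of each other.

\paragraph{Utility Approximation.} A second way to relax the core keeps the entitlements fixed and requires deviating voters to multiply their utility by some factor. The audit of this factor in~\cite{MSW} violates entitlements logarithmically, and removing the violation was left open. In \cref{sec:util} we remove it for the ``up to one project'' definition of~\cite{MSWW}. We obtain an $O(\log n)$ approximation for all monotone submodular utilities, and hence for additive ones. This ratio is optimal for coverage utilities if $\NP\not\subseteq\SUBEXP$.

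\paragraph{Sub-core.} The sub-core~\cite{MSW} weakens the core of an {\sc Approval Election} by requiring deviating voters to keep all their approved winners. In \cref{sec:sub} we improve the ratio for auditing it from $O(\log n)$ to $O(\log n/\log\log n)$, and show that this is optimal if $\NP\not\subseteq\SUBEXP$.

The last two lower bounds are stated in terms of the number of voters. Their instances have many more candidates than voters.

\subsection{Related Work}
\paragraph{The Core and Its Verification.} Deciding whether a committee is in the core is coNP-complete~\cite{BGPSW}. Becker, Greger, and Peters~\cite{BGP} recently proved that every {\sc Approval Election} has a core committee, which can be computed in polynomial time together with a payment certificate. An auditor must also deal with committees that have no such certificate. Constant utility approximations to the core were given in~\cite{PS} for approvals and in~\cite{MSWW} for submodular utilities. Dong and Peters~\cite{DP} study the sub-core axiomatically.

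\paragraph{Covering and Density Problems.} Auditing is a density problem, and related objectives appear in partial set multi-cover~\cite{Shi} and in dense subhypergraph problems~\cite{SWAMP}. Our algorithm combines Wolsey's analysis of greedy submodular cover~\cite{Wolsey} with multiplicative weights~\cite{AHK}. Restricting attention to a level set of voters parallels the rounding in~\cite{MSW}. Covering a prescribed family of submodular constraints is studied in~\cite{CIQVZ}; an auditor must also choose the family.

\paragraph{Polylogarithmic Hardness.} Geometrically growing levels occur in the integrality gap of~\cite{MSW} and in hardness proofs for unique coverage~\cite{DFHS,GL}. Hashing at every scale goes back to Valiant and Vazirani~\cite{VV}. Our starting game is the standard manifold-versus-point construction~\cite{RS,AS,MR}, and we use the hardness of set cover~\cite{RS,DS} as a black box. A well-known earlier lower bound of the form $\log^{2-\eps}N$ is that for group Steiner tree~\cite{HK}.

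\section{Cost per Voter and Prices}\label{sec:prelim}
The \emph{cost per voter} of a pair $(S,T)$ is $s(T)/|S|$. Let $\rho$ be the least cost per voter of a deviation, so that $\theta_c=\rho n/k$. Sizes and utility values are rational numbers of polynomial bit length. General submodular utilities are accessed by value queries, while coverage and partition utilities are listed explicitly. Logarithms are binary, and $H_n=1+\frac12+\dots+\frac1n$.

A \emph{price system} consists of numbers $p_{ij}\ge0$ with $\sum_ip_{ij}\le s_j$ for every candidate $j$. Write $p_i(T)=\sum_{j\in T}p_{ij}$. For all $S$ and $T$ we have
\begin{equation}\label{eq:prices}
s(T)\ge\sum_{i\in S}p_i(T).
\end{equation}
Suppose that $p_i(T)\ge a$ whenever $U_i(T)>U_i(W)$. Then \eqref{eq:prices} gives $\rho\ge a$. The largest $a$ for which such prices exist, multiplied by $n/k$, is the \emph{Lindahl priceability ratio} $\theta_\ell$ of~\cite{MSW}. Hence $\theta_\ell\le\theta_c$.

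\section{Hardness of Auditing the Core}\label{sec:hard}

\begin{theorem}\label{thm:hard}
Consider elections with unit sizes and partition utilities, and let $N$ be the input length.
\begin{enumerate}
\item If $\NP\not\subseteq\SUBEXP$, there is a constant $c>0$ such that no polynomial-time algorithm distinguishes committees in the core from committees with $\theta_c\le1/(c\log^2N)$.
\item If $\NP\not\subseteq\QP$, then for every $\eps>0$, no polynomial-time algorithm distinguishes committees in the core from committees with $\theta_c\le1/\log^{2-\eps}N$.
\end{enumerate}
\end{theorem}

We reduce from a 3CNF formula $\varphi$ of size $\nu$. Throughout, $\nu$ is sufficiently large and $D=\nu^3$.

\subsection{The Base Game}
A \emph{projection game} is played on a biregular bipartite multigraph with left side $V$ and right side $X$. Each $v\in V$ has a label set $\Sigma_v$, and the right vertices have a common label set $\F$. For adjacent $v$ and $x$ there is a map $\pi_{v,x}:\Sigma_v\to\F$, shared by all parallel edges. A partial labeling \emph{satisfies} an edge if both ends are labeled and the left label projects to the right one. We write $v\sim x$ for the left end of a uniformly random edge at $x$, and use $x\sim v$ similarly.

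\begin{lemma}[Proved in \cref{app:game}]\label{lem:game}
Let $2\le d\le\log\nu$ be an integer. There is $\Lambda=\nu^{O(1/d)}(\log\nu)^{O(1)}$ such that, in time $2^{O(\Lambda)}\nu^{O(d)}$, we can construct from $\varphi$ a projection game with the following properties.
\begin{enumerate}
\item $|\F|=q$ with $\nu\le q\le\nu^{O(1)}$. Further, $|X|=q^d$, $q^{2d}\le|V|\le\nu^{O(d)}$, left degrees are at most $q^4$, and $|\Sigma_v|\le2^\Lambda$.
\item If $Y\subseteq X$ has density $y$ and $\phi(v)=\Pr_{x\sim v}[x\in Y]$, then $\E_v[\phi(v)^2]\le y^2+D^{-9}y$.
\item If $\varphi$ is satisfiable, some labeling satisfies all edges. Otherwise, no partial labeling satisfies more than a $D^{-9}$ fraction of them.
\end{enumerate}
\end{lemma}

A deviating committee may choose many labels per vertex, and it may concentrate on a tiny part of the game. We therefore need soundness relative to what it spends. Given weights $\mu(v,a)\ge0$ on the left labels, define
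\[
\mu(v)=\sum_a\mu(v,a),\qquad t=\E_v\,\mu(v),\qquad t_x=\E_{v\sim x}\,\mu(v),
\]
\[
w_x(\sigma)=\E_{v\sim x}\min\Big\{1,\sum_{a:\,\pi_{v,x}(a)=\sigma}\mu(v,a)\Big\}.
\]
Note that $\sum_\sigma w_x(\sigma)\le t_x$ and $\E_x\,t_x=t$. Call $(x,\sigma)$ \emph{popular} if $t_x\le D$ and $w_x(\sigma)\ge1/D$.

\begin{lemma}\label{lem:popular}
If $\varphi$ is unsatisfiable, then for all weights, $\E_x|\{\sigma:(x,\sigma)\text{ is popular}\}|\le t/D$.
\end{lemma}
\begin{proof}
Denote the expectation by $I$. Let $Y$ be the set of right vertices with a popular label, and let $y\le I$ be its density. Call $v$ \emph{light} if $\mu(v)\le2D^2$. If $(x,\sigma)$ is popular, then by Markov's inequality at most a $1/(2D)$ fraction of the edges at $x$ lead to vertices that are not light. Light vertices therefore contribute at least $1/(2D)$ to $w_x(\sigma)$.

Give each $x\in Y$ one of its popular labels. Give each light $v$ the label $a$ with probability $\mu(v,a)/(2D^2)$, and no label with the remaining probability. In expectation this satisfies at least a $y/(4D^3)$ fraction of the edges, so $y\le4D^{-6}$. Property 2 of \cref{lem:game} now gives $\E_v[\phi(v)^2]\le5D^{-6}y$. Summing the contributions of light vertices over all popular pairs, and using $\phi\le\frac1{4D^2}+4D^2\phi^2$, we get
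\[
I\le2D\cdot\E_v\big[\mathbf 1[v\text{ light}]\,\mu(v)\phi(v)\big]
\le2D\Big(\frac t{4D^2}+8D^4\cdot5D^{-6}y\Big)
=\frac t{2D}+\frac{80y}D\le\frac t{2D}+\frac I2.\qedhere
\]
\end{proof}

\subsection{The Product Game and Its Buckets}\label{sec:buckets}
\paragraph{The Product.} Fix an integer $1\le K\le\nu$. The right vertices of the product game are the tuples $u\in X^K$, with labels $\sigma\in\F^K$. We write $u_{-j}$ and $\sigma_{-j}$ for tuples with coordinate $j$ omitted. The left vertices are the triples $(j,u_{-j},v)$ with $j\in[K]$ and $v\in V$. Their labels are the pairs $(\sigma_{-j},a)$ with $a\in\Sigma_v$.

For every $j$ and every base edge between $v$ and $u_j$, there is an edge \emph{of direction $j$} between $(j,u_{-j},v)$ and $u$. It projects $(\sigma_{-j},a)$ to the tuple obtained by inserting $\pi_{v,u_j}(a)$ in coordinate $j$. This is again a projection game, and for $K=1$ it is the base game. If $\varphi$ is satisfiable, labeling coordinatewise satisfies all its edges.

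Let $L$ be the number of left vertices. Given weights $\mu$ on the left labels, define $t$, $t_u$ and $w_u(\sigma)$ as above. The total weight is then $tL$.

\paragraph{Buckets.} Put $P=\lfloor\frac K4\log\nu\rfloor-1$. Embed $\F^K$ as a subset of the binary field $\mathbb G$ of size $2^{\lceil K\log q\rceil}$. A \emph{bucket} is a tuple $(u,g,\ell,b)$ with
\[
u\in X^K,\qquad g\in\mathbb G,\qquad \ell\in[P],\qquad b\in\{0,1\}^\ell.
\]
It \emph{contains} the labels $\sigma$ for which the first $\ell$ bits of $g\sigma$ are $b$, and we call $\ell$ its \emph{level}. For random $g$, two distinct labels lie in the same bucket of level $\ell$ with probability $2^{-\ell}$. Let $B=|X|^K|\mathbb G|$ be the number of pairs $(u,g)$.

For a bucket $\beta$ at $u$ and an edge $e$ at $u$, let $M_e(\beta)$ be the total weight of those labels of the left end of $e$ that project into $\beta$. The \emph{coverage} of $\beta$ is
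\[
\cov(\beta)=\E_e\min\{1,M_e(\beta)\}\ \le\ \sum_{\sigma\in\beta}w_u(\sigma).
\]
A labeling that satisfies all edges has $t=1$, and it gives coverage $1$ to $BP$ buckets, one for each $(u,g,\ell)$. The next lemma shows that the factor $P$ is lost when $\varphi$ is unsatisfiable.

\begin{lemma}\label{lem:buckets}
Suppose that $\varphi$ is unsatisfiable. Suppose also that either $\gamma=1$, or $K=1$ and $1/P\le\gamma\le1$. Then for all weights, at most $7tB/\gamma$ buckets have coverage at least $\gamma$.
\end{lemma}
\begin{proof}
If $t_u\le2^P$, let $\mathcal H_u=\{\sigma:w_u(\sigma)\ge\gamma/2\}$. Otherwise let $\mathcal H_u=\varnothing$. We call the labels in $\mathcal H_u$ \emph{heavy}, and first prove that
\begin{equation}\label{eq:heavy}
\E_u|\mathcal H_u|\le t/P.
\end{equation}
If $K=1$, then $2^P\le D$ and $\gamma/2\ge1/D$. Heavy labels are thus popular, and \cref{lem:popular} gives \eqref{eq:heavy}.

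Now let $\gamma=1$ and let $K$ be arbitrary. Fix $u$ with $\mathcal H_u\ne\varnothing$, and note that $|\mathcal H_u|\le2t_u\le2^{P+1}\le D^{K/12}$. Define $w_{u,j}(\sigma)$ like $w_u(\sigma)$, but averaging only over edges of direction $j$. These numbers lie in $[0,1]$ and have mean $w_u(\sigma)$ over $j$. Hence the set
\[
\mathcal I_u=\{(\sigma,j):\sigma\in\mathcal H_u,\ w_{u,j}(\sigma)\ge1/4\}
\]
has at least $K|\mathcal H_u|/3$ elements.

The \emph{line} of $(\sigma,j)$ is the set of labels that agree with $\sigma$ outside coordinate $j$. Its \emph{load} is
\[
\E_{v\sim u_j}\sum_a\mu\big((j,u_{-j},v),(\sigma_{-j},a)\big).
\]
The loads of all lines sum to $Kt_u$. Every pair in $\mathcal I_u$ is of at least one of the following three kinds.

\begin{itemize}
\item \emph{The line has load at most $D$.} Let $I_u$ be the number of such pairs. Fixing $j$, $u_{-j}$ and $\sigma_{-j}$ turns $\mu$ into a system of weights for the base game, in which $(u_j,\sigma_j)$ is popular. Apply \cref{lem:popular} to each such system, sum over $j$ and $\sigma_{-j}$, and average over $u_{-j}$. This gives $\E_uI_u\le Kt/D$.

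\item \emph{The line has load above $D$ and at most $\sqrt D$ heavy labels.} There are at most $Kt_u/D$ such lines, and hence at most $Kt_u/\sqrt D$ such pairs.

\item \emph{The line has more than $\sqrt D$ heavy labels.} Let $\sigma$ be uniform in $\mathcal H_u$. Conditioning does not increase entropy, so
\[
\sum_j\mathrm H(\sigma_j\mid\sigma_{-j})\le\sum_j\mathrm H(\sigma_j\mid\sigma_1,\dots,\sigma_{j-1})=\log|\mathcal H_u|\le\frac K{12}\log D.
\]
The $j$-th term on the left is the expected logarithm of the number of heavy labels on the line of $(\sigma,j)$. Therefore at most $K|\mathcal H_u|/6$ pairs are of this kind.
\end{itemize}
Together these bounds give $K|\mathcal H_u|/6\le I_u+Kt_u/\sqrt D$. Hence $\E_u|\mathcal H_u|\le12t/\sqrt D$. Since $P\le\nu\log\nu$ and $\sqrt D=\nu^{3/2}$, this proves \eqref{eq:heavy}.

We now count buckets. Fix $u$ and put $\tau=t_u/\gamma$. If $t_u>2^P$, then for each $g$ there are fewer than $2^{P+1}\le2\tau$ buckets at $u$ altogether. Suppose instead that $t_u\le2^P$. For each $g$, at most $P|\mathcal H_u|$ buckets contain a heavy label. Any other bucket $\beta$ with coverage at least $\gamma$ has $A:=\sum_{\sigma\in\beta}w_u(\sigma)\ge\gamma$, and so
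\[
\sum_{\substack{\sigma,\sigma'\in\beta\\ \sigma\ne\sigma'}}w_u(\sigma)w_u(\sigma')\ge A^2-\frac\gamma2A\ge\frac{\gamma^2}2.
\]
Summed over all buckets of level $\ell$, the left side has expectation at most $t_u^22^{-\ell}$ over $g$. The expected number of such buckets, over all levels, is therefore at most
\[
\sum_{\ell=1}^P\min\{2^\ell,\ 2\tau^22^{-\ell}\}\le2\tau+4\tau.
\]
In both cases, the expected number of buckets at $u$ with coverage at least $\gamma$ is at most $6t_u/\gamma+P|\mathcal H_u|$. Averaging over $u$ and using \eqref{eq:heavy} completes the proof.
\end{proof}

\subsection{Proof of \cref{thm:hard}}
The second logarithm comes from the following theorem.

\begin{lemma}[Set Cover~\cite{RS,DS}]\label{lem:cover}
There is a polynomial-time reduction that maps a 3CNF formula of size $M$ to a family $\mathcal F$ of subsets of a universe $\Omega$ and positive integers $r$ and $\kappa=\Theta(\log M)$, with the following property. If the formula is satisfiable, at most $r$ sets of $\mathcal F$ cover $\Omega$. Otherwise, every cover has at least $\kappa r$ sets.
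\end{lemma}

We will choose $K\ge\max\{\Lambda,8\}$, so that $2^P\ge\nu$. Apply \cref{lem:cover} to $\varphi$ padded to size $2^P$, which gives $\kappa=\Theta(P)$. By duplicating elements, we may assume that $|\Omega|$ is a power of two.

Let $Z$ be the least power of two that is at least $\kappa r\max\{P|\Omega|,L\}$. Let $\Xi$ be a family of $Z^2$ functions $\xi:[Z]\to\Omega$ whose values are uniform and pairwise independent. Truncations of the affine functions over the field of size $Z$ form such a family. We construct the following election.

\begin{itemize}
\item There is a \emph{main} candidate $(\mathbf v,\mathbf a,z,F)$ for each left vertex $\mathbf v$ of the product game, each label $\mathbf a$ of $\mathbf v$, each $z\in[Z]$, and each $F\in\mathcal F$.

\item There is a voter $(\beta,\xi)$ for each bucket $\beta$ and each $\xi\in\Xi$. If $\beta$ is a bucket at $u$, she has one issue for each neighbor $\mathbf v$ of $u$ and each $z\in[Z]$. This issue is addressed by the candidates $(\mathbf v,\mathbf a,z,F)$ such that $\mathbf a$ projects into $\beta$ and $\xi(z)\in F$. Her issues are pairwise disjoint. We say that she is \emph{served} if all of them are addressed.

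\item If voter $i$ has $R_i$ such issues, she gets $R_i-1$ further issues. Each is addressed by its own \emph{private} candidate, which no other voter values. The committee $W$ consists of all private candidates, and $k=|W|$.

\item Put $\rho_0=L\kappa r/(16BZ)$, and note that $\rho_0\le1$. We add voters with no issues until $n=\lfloor k/\rho_0\rfloor+1$. This is possible because there are at most $k$ voters so far. Then $1<\rho_0n/k\le2$.
\end{itemize}

Suppose that $\varphi$ is satisfiable. Choose the candidates $(\mathbf v,\mathbf a,z,F)$ where $\mathbf a$ is the label of $\mathbf v$ in a satisfying labeling and $F$ belongs to a fixed cover of size at most $r$. There are at most $LZr$ of them, and they serve $BPZ^2$ voters. Each served voter strictly improves, so
\[
\theta_c\le\frac nk\cdot\frac{Lr}{BPZ}=\frac{\rho_0n}k\cdot\frac{16}{P\kappa}\le\frac{32}{P\kappa}.
\]

Suppose that $\varphi$ is unsatisfiable, and let $T_0$ be any set of main candidates. Define weights by
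\[
\mu(\mathbf v,\mathbf a)=\frac2{Z\kappa r}\,\big|\{(z,F):(\mathbf v,\mathbf a,z,F)\in T_0\}\big|,
\qquad\text{so that}\qquad t=\frac{2|T_0|}{LZ\kappa r}.
\]
By \cref{lem:buckets}, the buckets of coverage $1$ account for at most $7tBZ^2$ voters.

Consider a bucket $\beta$ of smaller coverage, and choose an edge $e$ with $M_e(\beta)<1$. At the left end of $e$, fewer than $Z\kappa r/2$ candidates of $T_0$ project into $\beta$. For at least $Z/2$ indices $z$, fewer than $\kappa r$ of them have index $z$, so their sets miss some element of $\Omega$. For random $\xi$, the number of indices $z$ at which $\xi(z)$ is missed is a sum of pairwise independent indicators with mean at least $Z/(2|\Omega|)$. By Chebyshev's inequality, at most a $2|\Omega|/Z$ fraction of the voters of $\beta$ are served.

If even one voter of $\beta$ is served, then $T_0$ has at least $Z$ candidates projecting into $\beta$ at every neighbor, so $\E_eM_e(\beta)\ge2/(\kappa r)$. The served fraction of the voters of $\beta$ is thus in any case at most
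\[
\frac{\kappa r|\Omega|}Z\,\E_eM_e(\beta)\le\frac1P\,\E_eM_e(\beta).
\]
For fixed $(u,g,\ell)$, the numbers $\E_eM_e(\beta)$ sum to $t_u$. Hence the buckets of coverage below $1$ account for at most $tBZ^2$ served voters. In total, $T_0$ serves at most $8tBZ^2=|T_0|/\rho_0$ voters.

Now let $(S,T)$ be a deviation. Every voter in $S$ is either served by the main candidates of $T$ or has one of her private candidates in $T$. Since $\rho_0\le1$, we get $|S|\le|T|/\rho_0$. Therefore $\theta_c\ge\rho_0n/k>1$, and $W$ is in the core.

\paragraph{Parameters.} The gap is $\Omega(P^2)=\Omega(K^2\log^2\nu)$. Since $K\ge\Lambda$, both $N$ and the time to construct the election are $2^{O(dK\log\nu)}$.

For the first statement, fix $\delta\in(0,1)$ such that 3SAT cannot be decided in time $2^{O(\nu^\delta)}$. Choose a constant $d$ with $\Lambda\le\nu^{\delta/2}$, and let $K=\lceil\nu^{\delta/2}\rceil$. The gap is then $\Omega(\log^2N)$, and a polynomial-time distinguisher would decide 3SAT in time $2^{O(\nu^\delta)}$.

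For the second statement, take $d=\lfloor\log\nu\rfloor$, so that $\Lambda$ is polylogarithmic. Let $K=\lceil\log\nu\rceil^{c'}$ for a large constant $c'=c'(\eps)$. The reduction is quasi-polynomial and $\log N=O(K\log^2\nu)$, so the gap exceeds $\log^{2-\eps}N$. \qed

\section{A Matching Approximation for Auditing the Core}\label{sec:alg}

\begin{theorem}\label{thm:alg}
Suppose that utilities are monotone, submodular and integer-valued, and that sizes are arbitrary. Let $Q=1+\max_iU_i(W)$. If $\theta_c<\infty$, a deterministic polynomial-time algorithm using value queries finds a number $a>0$, a price system and a deviation such that
\begin{enumerate}
\item $p_i(T)\ge a$ whenever $U_i(T)>U_i(W)$, and
\item the deviation has cost per voter at most $16H_n(1+\ln2Q)\cdot a$.
\end{enumerate}
In particular, $\theta_\ell\le\theta_c\le16H_n(1+\ln2Q)\cdot\theta_\ell$, and both ratios can be approximated within $O(\log n\cdot\log2Q)$.
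\end{theorem}

The case $\theta_c=\infty$ is recognized by checking whether $U_i(C)=U_i(W)$ for all $i$. We prove the theorem through two lemmas about general utility targets $R_i>0$, which do not need integrality. Put
\[
f_i(T)=\min\{U_i(T)/R_i,\ 1\},\qquad f_i(j\mid T)=f_i(T\cup\{j\})-f_i(T).
\]
The functions $f_i$ are monotone and submodular. Fix $\lambda>0$ and $\eps\in(0,1]$. Call a pair $(S,T)$ with $S\ne\varnothing$ \emph{cheap} if
\[
f_i(T)>1-\eps\ \text{ for all }i\in S,\qquad\text{and}\qquad\frac{s(T)}{|S|}\le2\lambda\Big(1+\ln\frac2\eps\Big).
\]

\paragraph{Pricing One Group.} The first lemma is Wolsey's argument~\cite{Wolsey}, stopped once half of a given group is close to its targets.

\begin{lemma}\label{lem:greedy}
Given a nonempty set $S$ of voters, we can find in polynomial time either a cheap pair, or a price system and numbers $a_i\ge0$ for $i\in S$ such that $\sum_{i\in S}a_i=\lambda|S|$, and $p_i(T')\ge a_i$ whenever $f_i(T')=1$.
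\end{lemma}
\begin{proof}
Let $\Phi(T)=\sum_{i\in S}(1-f_i(T))$. Start with $T=\varnothing$. While $\Phi(T)\ge\eps|S|/2$, add to $T$ a candidate $j$ with
\begin{equation}\label{eq:greedy}
\sum_{i\in S}f_i(j\mid T)>\frac{s_j}{\lambda|S|}\,\Phi(T).
\end{equation}
The left side is at most $\Phi(T)$, so every added candidate has $s_j<\lambda|S|$. Moreover, $\Phi(T)\le|S|\exp(-s(T)/(\lambda|S|))$ holds throughout.

Suppose that the loop finishes. Before the last step we had $s(T)\le\lambda|S|\ln(2/\eps)$, so at the end $s(T)\le\lambda|S|(1+\ln(2/\eps))$. Since $\Phi(T)<\eps|S|/2$, more than half of the voters in $S$ have $f_i(T)>1-\eps$. These voters form a cheap pair with $T$.

Otherwise, at some point no candidate satisfies \eqref{eq:greedy}. For $i\in S$ set
\[
p_{ij}=\frac{\lambda|S|}{\Phi(T)}\,f_i(j\mid T),\qquad a_i=\frac{\lambda|S|}{\Phi(T)}\,\big(1-f_i(T)\big),
\]
and let all other prices be zero. This is a price system because \eqref{eq:greedy} fails for every $j$, and the $a_i$ sum to $\lambda|S|$. If $f_i(T')=1$, then submodularity gives $\sum_{j\in T'}f_i(j\mid T)\ge1-f_i(T)$, that is, $p_i(T')\ge a_i$.
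\end{proof}

\paragraph{Pricing All Voters.} These prices may put the whole burden on a few voters. We spread it out by multiplicative weights.

\begin{lemma}\label{lem:mw}
We can find in polynomial time either a cheap pair, or a price system such that for every voter $i$, $p_i(T)\ge\lambda/(4H_n)$ whenever $f_i(T)=1$.
\end{lemma}
\begin{proof}
Give each voter a weight $\omega_i=1$, and run $J=\lceil4nH_n\ln n\rceil+1$ rounds. In each round, sort the weights as $\omega_{(1)}\ge\dots\ge\omega_{(n)}$ and let $\omega$ be their sum. Some index $h$ has $h\,\omega_{(h)}\ge\omega/H_n$, since otherwise the weights would sum to less than $\omega$. Apply \cref{lem:greedy} to the $h$ heaviest voters, and stop if it returns a cheap pair. If it does not, put $a_i=0$ for the remaining voters and multiply each $\omega_i$ by $1-a_i/(2\lambda n)$.

We have $\sum_i\omega_ia_i\ge\omega_{(h)}\lambda h\ge\lambda\omega/H_n$. Each round therefore multiplies the total weight by at most $1-1/(2nH_n)$. Let $\bar a_i$ be the average of $a_i$ over the rounds. Since $a_i\le\lambda n$ and $1-x\ge e^{-2x}$ on $[0,1/2]$, the final weights satisfy
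\[
\exp\Big(-\frac{J\bar a_i}{\lambda n}\Big)\le\omega_i\le n\exp\Big(-\frac J{2nH_n}\Big).
\]
Thus $\bar a_i\ge\frac\lambda{2H_n}-\frac{\lambda n\ln n}J\ge\frac\lambda{4H_n}$, and the average of the $J$ price systems has the required property.
\end{proof}

\begin{proof}[Proof of \cref{thm:alg}]
Take $R_i=U_i(W)+1$ and $\eps=1/Q$. By integrality, the conditions $f_i(T)>1-\eps$, $f_i(T)=1$ and $U_i(T)>U_i(W)$ are equivalent. In particular, cheap pairs are deviations.

Run \cref{lem:mw} with $\lambda=\min_js_j/n$, and keep doubling $\lambda$ until a cheap pair is returned. The first run returns prices, because no candidate has $s_j<\lambda|S|$. Some voter has $f_i(C)=1$, and $p_i(C)\le s(C)$, so no run with $\lambda>4H_ns(C)$ returns prices. After polynomially many runs we thus have prices for some $\lambda$ and a cheap pair for $2\lambda$. The theorem follows with $a=\lambda/(4H_n)$.
\end{proof}

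\section{Auditing the Utility Approximation}\label{sec:util}
We use the definition of~\cite{MSWW}, in which each voter compares a deviation with $W$ plus one project of her choice. Let $b_i=\max_jU_i(W\cup\{j\})$. A voter with $b_i=0$ values nothing and never deviates. Call $(S,T)$ \emph{affordable} if $S$ is a nonempty set of voters with $b_i>0$ and $s(T)\le|S|\cdot k/n$.

\begin{definition}
The \emph{utility factor} $\alpha_c$ of $W$ is the least $\alpha\ge1$ such that no affordable pair $(S,T)$ has $U_i(T)>\alpha b_i$ for all $i\in S$.
\end{definition}

\begin{theorem}\label{thm:util}
For monotone submodular utilities and arbitrary sizes, $\alpha_c$ can be approximated within $126H_n$ in deterministic polynomial time using value queries.
\end{theorem}
\begin{proof}
Take $\eps=1/2$ and $\lambda=k/(5n)$. Cheap pairs are then affordable, since $2(1+\ln4)<5$. For $\eta=1,2,4,\dots$, run \cref{lem:mw} with $R_i=2\eta b_i$, and with $R_i=1$ if $b_i=0$. A cheap pair has $U_i(T)>\eta b_i$ for all its voters, which shows that $\alpha_c>\eta$. As $U_i(C)\le mb_i$, this cannot happen once $\eta\ge m$. Let $\eta$ be the first value for which prices are returned. Then $\alpha_c\ge\eta/2$, and it remains to show that $\alpha_c\le63H_n\eta$.

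Suppose that $b_i>0$ and $U_i(T)>63H_n\eta b_i$. Add the candidates of $T$ one at a time, and close a block whenever the utility gained since the previous block reaches $2\eta b_i$. One candidate adds at most $b_i$, so each block, including a final unfinished one, gains less than $3\eta b_i$. Hence more than $21H_n-1\ge20H_n$ blocks are closed.

By submodularity, each closed block has utility at least $2\eta b_i$ on its own. Its price for voter $i$ is therefore at least $k/(20nH_n)$. The blocks are disjoint, so $p_i(T)>k/n$. By \eqref{eq:prices}, no group of such voters can afford $T$.
\end{proof}

\paragraph{Hardness.} For this lower bound and the one in \cref{sec:sub}, we use \cref{sec:buckets} with $K=1$. We fix $\delta$ and a constant $d$ with $\Lambda\le\nu^{\delta/2}$ as in the proof of \cref{thm:hard}. The main candidates are now the pairs $(v,a)$ with $v\in V$ and $a\in\Sigma_v$. Let $\Delta$ be the right degree of the game. Then $P=\Theta(\log\nu)$, the numbers $L$, $B$, $\Delta$ and $2^P$ are polynomial in $\nu$, and the reductions run in time $2^{O(\nu^\delta)}$.

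Say that $(v,a)$ \emph{matches} the pair $(\beta,e)$, where $e$ is an edge at the vertex of the bucket $\beta$, if $v$ is the left end of $e$ and $a$ projects into $\beta$. A set $T_0$ of main candidates defines $0/1$ weights with $t=|T_0|/L$. For these weights, $\cov(\beta)$ is the fraction of the edges $e$ for which some candidate of $T_0$ matches $(\beta,e)$.

\begin{theorem}\label{thm:utilhard}
If $\NP\not\subseteq\SUBEXP$, there is $c>0$ such that no polynomial-time algorithm distinguishes committees in the core, which have $\alpha_c=1$, from committees with $\alpha_c\ge c\log n$. This holds for coverage utilities and unit sizes.
\end{theorem}
\begin{proof}
Create $L$ voters for each bucket $\beta$. Each has one issue for every edge $e$ at the vertex of $\beta$, addressed by the candidates that match $(\beta,e)$. Each also has $\lceil14\Delta/P\rceil$ further issues with private candidates. Let $W$ be the set of private candidates and let $k=|W|$. Add voters with no issues until $n=kBP$. Then $n$ is polynomial in $\nu$, so $P=\Omega(\log n)$.

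The left degree of the game is $\Delta|X|/|V|\le\Delta/P$, and one candidate addresses at most this many issues of a voter. Hence $b_i\le16\Delta/P$. If $\varphi$ is satisfiable, a satisfying labeling has $L$ candidates and gives utility $\Delta$ to $LBP$ voters. They can afford it, so $\alpha_c\ge P/16$.

If $\varphi$ is unsatisfiable, consider a deviation $(S,T)$, and let $T_0$ be the set of its main candidates. A voter in $S$ with no private candidate in $T$ belongs to a bucket of coverage at least $14/P$. By \cref{lem:buckets}, there are at most $L\cdot tBP/2=|T_0|BP/2$ such voters. At most $|T\setminus T_0|$ other voters are in $S$. Thus $|S|<|T|BP=|T|n/k$, and $W$ is in the core.
\end{proof}

\section{Sub-core for {\sc Approval Elections}}\label{sec:sub}
A \emph{sub-core deviation} is a pair $(S,T)$ with $S\ne\varnothing$ and $A_i\cap W\subsetneq A_i\cap T$ for all $i\in S$. The \emph{sub-core ratio} $\theta_{sc}$ is given by \cref{def:theta} with the minimum restricted to such pairs, and $W$ is in the sub-core if $\theta_{sc}>1$~\cite{MSW}.

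\begin{theorem}\label{thm:sub}
In {\sc Approval Elections}, $\theta_{sc}$ can be approximated within $O(\log n/\log\log n)$ in deterministic polynomial time.
\end{theorem}
\begin{proof}
We use the relaxation of~\cite{MSW}, but round winners and losers at different thresholds. The relaxation is
\begin{gather*}
\text{Minimize }\sum_jx_j,\ \text{ s.t. }\ \sum_iz_i=1;\quad x,z\ge0;\\
\forall i,\ \forall j\in A_i\cap W,\ x_j\ge z_i;\qquad\forall i,\ \sum_{j\in A_i\setminus W}x_j\ge z_i.
\end{gather*}
Scaling the indicator vectors of a sub-core deviation $(S,T)$ by $1/|S|$ gives a feasible solution of value $|T|/|S|$. If the program is infeasible, then $\theta_{sc}=\infty$. Otherwise let $(x,z)$ be optimal, with value $\lambda>0$.

Let $M=\lceil\sqrt{\log2n}\rceil+1$ and $J=\lceil\log_M2n\rceil$. For $h\in[J]$, let $G_h=\{i:M^{-h}<z_i\le M^{1-h}\}$. These groups together carry at least half of $\sum_iz_i$. Form $T_h$ by taking every $j\in W$ with $x_j>M^{-h}$, and every $j\notin W$ independently with probability $\min\{1,M^{h-1}x_j\}$.

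A voter $i\in G_h$ keeps all her approved winners in $T_h$. She gains another approved candidate with probability at least $1-\exp(-M^{h-1}z_i)\ge M^{h-1}z_i/2$. Let $S_h\subseteq G_h$ be the set of voters who do. Then
\[
\sum_hM^{1-h}\,\E|S_h|\ge\frac14,\qquad
\sum_hM^{1-h}\,\E|T_h|\le2M\sum_{j\in W}x_j+J\sum_{j\notin W}x_j\le(2M+J)\lambda.
\]
For some $h$, the quantity $5(2M+J)\lambda|S_h|-|T_h|$ therefore has positive expectation. The method of conditional expectations finds an outcome where it is positive. This is a sub-core deviation with cost per voter at most $5(2M+J)\lambda$, and $2M+J=O(\log n/\log\log n)$.
\end{proof}

\begin{theorem}\label{thm:subhard}
If $\NP\not\subseteq\SUBEXP$, there is $c>0$ such that no polynomial-time algorithm distinguishes, in {\sc Approval Elections}, committees in the sub-core from committees with $\theta_{sc}\le\log\log n/(c\log n)$.
\end{theorem}
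\begin{proof}
We use the setting with $K=1$ from \cref{sec:util}. Since $L\ge q^{2d}$ and $B\le2q^{d+1}$, we have $L\ge BP$. Give each bucket its own $\lfloor L/(BP)\rfloor\ge L/(2BP)$ winners. For each bucket $\beta$ and each edge $e$ at its vertex, create a voter who approves the winners of $\beta$ and the main candidates that match $(\beta,e)$. Then $n$ is polynomial in $\nu$, so $P=\Omega(\log n)$.

If $\varphi$ is satisfiable, take a satisfying labeling together with the winners of the $BP$ buckets that it covers. This is a sub-core deviation with at most $2L$ candidates and $BP\Delta$ voters.

If $\varphi$ is unsatisfiable, let $(S,T)$ be a sub-core deviation with $tL$ main candidates. Let $\mathcal B$ be the set of buckets all of whose winners lie in $T$. Then $|T|\ge\frac LB\big(tB+\frac{|\mathcal B|}{2P}\big)$. On the other hand, \cref{lem:buckets} gives
\[
\frac{|S|}\Delta\le\sum_{\beta\in\mathcal B}\cov(\beta)
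\le\frac{|\mathcal B|}P+\int_{1/P}^1\frac{7tB}\gamma\,\mathrm d\gamma
\le7\ln P\cdot\Big(tB+\frac{|\mathcal B|}{2P}\Big).
\]
The cost per voter is thus at least $\rho_0=L/(7B\Delta\ln P)$.

There are at most $nL/(BP\Delta)\le n\rho_0/2$ winners. Let $W$ consist of them, padded with candidates that nobody approves to size $k=\lceil n\rho_0\rceil-1$. If $\varphi$ is unsatisfiable, then $\theta_{sc}>1$. If it is satisfiable, then
\[
\theta_{sc}\le\frac2{\rho_0}\cdot\frac{2L}{BP\Delta}=\frac{28\ln P}P.\qedhere
\]
\end{proof}

\section{Conclusion}
A greedy procedure audits any election with integer-valued monotone submodular utilities, and it backs its answer with a coalition on one side and prices on the other. Unless NP has subexponential-time algorithms, its worst-case ratio on partition utilities can be improved by at most a constant factor.

We have not derived our lower bounds from $\mathsf P\ne\NP$ alone, and doing so appears to need a different source of hard games. Our lower bounds for $\theta_c$ and $\alpha_c$ use non-additive utilities, and we make no new hardness claim for these two quantities in the additive case. Finally, it would be interesting to know whether \cref{thm:utilhard,thm:subhard} remain true when the number of candidates is polynomial in the number of voters.

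\appendix
\section{The Base Game: Proof of \cref{lem:game}}\label{app:game}
The construction is standard. We include it because we need Property 2 as well as the usual guarantees. It rests on the following two results.

\begin{lemma}[PCP Theorem with Error Reduction~\cite{ALMSS,IZ}]\label{lem:pcp}
There is a polynomial $\nu'=\nu'(\nu)$ such that, for every constant $c$, 3SAT has a nonadaptive polynomial-time verifier for binary proofs of length $\nu'$ that uses $O(\log\nu)$ random bits and $O(\log\nu)$ queries, has perfect completeness, and has soundness error at most $\nu^{-c}$.
\end{lemma}

\begin{lemma}[Line-versus-Point Test, List-Decoding Form~\cite{AS}]\label{lem:ldt}
There is an absolute constant $c_0$ such that the following holds whenever $0<\eps\le1/2$ and $q\ge(dh/\eps)^{c_0}$. For every $g:\F_q^d\to\F_q$ there is a list of at most $\eps^{-c_0}$ polynomials of total degree at most $h$ with this property. Assign any univariate polynomial of degree at most $h$ to each line, and choose a random line and a random point on it. Then with probability at most $\eps$, the line's polynomial agrees with $g$ at that point while no listed polynomial does.
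\end{lemma}

\paragraph{Construction.} Let $h_0=\lceil(\nu')^{1/d}\rceil$, $h=dh_0$ and $\eps=D^{-9}/2$. Let $q$ be a prime between $\nu^c$ and $2\nu^c$, where $c$ is a sufficiently large absolute constant, and let $\F=\F_q$. Take the verifier of \cref{lem:pcp} with error at most $1/q$ and $b=O(\log\nu)$ queries. Identify the proof positions with distinct points of $\{1,\dots,h_0\}^d\subseteq\F^d$. For each random string $R$, let $\psi_R:\F\to\F^d$ be the curve of degree less than $b$ whose values at $1,\dots,b$ are the queried positions.

The right side of the game is $X=\F^d$. A left vertex is a triple $v=(R,y_1,y_2)$ with $y_1,y_2\in\F^d$. It defines the map
\[
\Gamma_v(\tau,\zeta_0,\zeta_1,\zeta_2)=\zeta_0\psi_R(\tau)+\zeta_1y_1+\zeta_2y_2.
\]
For every argument in $\F^4$ with $\zeta_1\ne0$, there is an edge from $v$ to the image of that argument. For a fixed such argument and random $v$, the image is uniform in $X$. The graph is therefore biregular.

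A label of $v$ is a polynomial $a(\tau,\zeta_0,\zeta_1,\zeta_2)$ such that
\begin{itemize}
\item $a$ has total degree at most $hb$, and degree at most $h$ in $\zeta_2$;
\item $a$ takes equal values at arguments with equal images under $\Gamma_v$; and
\item the values $a(i,1,0,0)$ for $i\in[b]$ are bits that the verifier accepts on $R$.
\end{itemize}
An edge projects $a$ to its value at the argument of that edge. There are at most $q^{(hb+1)^4}$ polynomials to enumerate, which gives Property 1 and the running time.

\paragraph{Analysis.} Choose two independent edges at a random $v$. With probability $1-1/q$, their pairs $(\zeta_1,\zeta_2)$ are linearly independent. Conditioned on any such arguments, the two right ends are independent and uniform. In the remaining case, the first right end is still uniform. Hence $\E_v[\phi(v)^2]\le y^2+y/q$, which gives Property 2.

If $\varphi$ is satisfiable, extend a correct proof to a polynomial $f$ of total degree at most $h$. Labeling each $x$ by $f(x)$ and each $v$ by $f\circ\Gamma_v$ satisfies every edge.

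Suppose that $\varphi$ is unsatisfiable, and fix a partial labeling with left labels $a_v$. Extend the right labels to a function $g$ on $\F^d$, and take the list given by \cref{lem:ldt}. For fixed $R,\tau,\zeta_0,\zeta_1$, the map $\zeta_2\mapsto\Gamma_v(\tau,\zeta_0,\zeta_1,\zeta_2)$ traces a uniformly random line, unless $y_2=0$. The restriction of $a_v$ to this line has degree at most $h$ and is chosen independently of $\zeta_2$. By averaging, \cref{lem:ldt} also applies to such randomized assignments of polynomials to lines. So with probability at most $\eps+1/q$, a random edge is satisfied while no listed polynomial agrees with $g$ at its right end.

On every other satisfied edge, $a_v$ agrees with $f\circ\Gamma_v$ for some listed $f$. Fix $f$. If $a_v\ne f\circ\Gamma_v$ as polynomials, then by the Schwartz--Zippel lemma they agree on at most a $2hb/q$ fraction of the edges at $v$. If $a_v=f\circ\Gamma_v$, then on $R$ the verifier accepts the proof obtained by restricting $f$ to the proof positions and replacing non-bits by $0$. This happens for at most a $1/q$ fraction of the strings $R$. The fraction of satisfied edges is therefore at most
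\[
\eps+\frac1q+\eps^{-c_0}\cdot\frac{2hb+1}q\le D^{-9},
\]
by the choice of $c$. This gives Property 3. \qed

\end{document}
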